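# Reducing regret to TSP for generalized traveling salesman paths with a fixed number of salesmen

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized traveling salesman path problem asks for a cheapest $s$-$t$ path through required vertices and required edges of a metric graph. Every such path costs at least $c(s,t)$, and the amount paid beyond this distance is its regret. We show that regret can be approximated as well as the metric traveling salesman problem (TSP), up to an arbitrarily small loss. The result holds for any fixed number $k$ of salesmen with arbitrary endpoints, and for each salesman separately. Given an $\alpha$-approximation algorithm for metric TSP and a fixed $\varepsilon>0$, we compute in polynomial time a list of solutions such that every feasible solution is matched by a member of the list within a factor $\alpha+\varepsilon$ in all $k$ regrets. This gives a ratio below $3/2$, whereas the known ratio for one salesman without required edges is $2$. The proof rests on a decomposition of a bounded number of nearly shortest paths in an arbitrary metric. When $k$ is a parameter, deciding whether all regrets can be zero is W[1]-hard.

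*Keywords:* TSP, Generalized traveling salesman path problem, Regret, Approximation algorithm, Dynamic programming

## 1. Introduction

The metric traveling salesman problem (TSP) asks for a cheapest Hamiltonian cycle in a complete graph whose edge costs $c$ satisfy the triangle inequality. Christofides and Serdyukov [7, 19] obtained the approximation ratio $3/2$. Karlin, Klein and Oveis Gharan improved it by a small constant, and their algorithm can be made deterministic [14].

For the path version, with prescribed endpoints $s$ and $t$, the ratio went from $5/3$ [13] through $\frac{1+\sqrt5}{2}$ [3] to $3/2$ [22]. The integrality gap of the Held–Karp relaxation was recently shown to be $3/2$ as well [23]. Traub, Vygen and Zenklusen [21] turned any $\alpha$-approximation algorithm for TSP into an $(\alpha+\varepsilon)$-approximation algorithm for the path version.

Sun, Gutin, Li, Shi and Zhang [20] studied the generalized traveling salesman path problem (GTSPP), in which the path must contain a vertex set $V'$ and an edge set $E'$. They proved the ratio $\frac{1+\sqrt5}{2}$ and asked whether the gap to the ordinary path problem can be removed. For closed walks, Li et al. [16] observed that required edges add only $\varepsilon$ to the ratio of TSP.

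All these guarantees multiply the whole length of the path, including the distance $c(s,t)$, which is known in advance. If the optimum is $1.01\,c(s,t)$, a $3/2$-approximation may make a detour fifty times longer than necessary. The *regret*, or excess, of an $s$-$t$ path $P$ is
$$\operatorname{reg}(P)=c(P)-c(s,t).$$
A ratio for regret implies the same ratio for length. Blum et al. [5] introduced this objective for orienteering, and gave a $(2+\varepsilon)$-approximation for paths through a given number of vertices. For Hamiltonian paths, Friggstad and Swamy [12] obtained the ratio $2$ relative to a linear program. Comparison with the Held–Karp value cannot give less. On a cycle of $2r$ unit edges with antipodal $s$ and $t$, that value is at most $2r$, the optimum is $3r-2$, and $c(s,t)=r$.

With $k$ salesmen, salesman $j$ travels from $s_j$ to $t_j$ and the required vertices are shared among them. Constant ratios are known for the total length [2, 6], and the reduction in [21] covers the total length for a fixed number of depots. Much less is known about regret. For a common depot and free destinations, Friggstad and Swamy [11] approximated the largest regret within $O(k^2)$. For arbitrary endpoints, any finite ratio requires deciding whether $k$ shortest paths can cover the required vertices. Dumas et al. [8] gave a fixed-parameter algorithm for this question when the graph is unweighted and all its vertices are required.

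In this paper we consider GTSPP with $k$ salesmen, denoted by $k$-GTSPP. The number of required edges is not restricted. Let $k$ and $\varepsilon>0$ be fixed, and suppose that metric TSP has a polynomial-time $\alpha$-approximation algorithm. Our main result, Theorem 14, computes in polynomial time a list of solutions with the following property. For every solution $(P_1^*,\dots,P_k^*)$, some member $(P_1,\dots,P_k)$ of the list satisfies
$$\operatorname{reg}(P_j)\le(\alpha+\varepsilon)\operatorname{reg}(P_j^*)\qquad\text{for all } j=1,\dots,k. \tag{1}$$
Thus the total regret and the largest regret both have ratios below $3/2$ for fixed $k$. Since TSP is the case $k=1$, $s_1=t_1$, these problems have exactly the same approximation threshold as TSP. The exponent of the running time grows very quickly with $k$ and $1/\varepsilon$. Theorem 16 shows that it must depend on $k$, for any finite ratio, unless FPT = W[1].

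We use several known ideas. Dynamic programming over the level sets of a distance function comes from [5]. Guessing several edges per cut and repeating until progress stops comes from [21]. The form of our dynamic program, which tries all splits among sets of bounded description, follows [1]. We also use tour splitting [10] and approximate Pareto sets [18].

The new difficulty is that a nearly shortest path of one salesman can cross the level sets of another salesman arbitrarily often. Lemma 9 overcomes this by enclosing each path in a set of bounded description, inside which all paths are nearly monotone for the same distance function. Its starting point is the two-coordinate picture of shortest paths that Bentert et al. [4] used for the disjoint shortest paths problem, first solved for fixed $k$ by Lochet [17].

Section 2 gives the model and notation. Section 3 presents the algorithm and bounds the total regret. Section 4 proves (1), its consequences and the hardness result. Section 5 concludes.

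## 2. Preliminaries

Let $G=(V,E,c)$ be a complete graph with nonnegative integer costs satisfying the triangle inequality, and put $c(v,v)=0$. All algorithms are deterministic. We treat required vertices and required edges in the same way.

**Definition 1.** A *task* $i$ has two ends $a_i,b_i\in V$, possibly equal, and an integer length $w_i\ge c(a_i,b_i)$. A *route* is a walk whose steps are edges of $G$ and tasks. A task is entered at either end and left at the other, at cost $w_i$. A route $P$ from $u$ to $v$ has regret $\operatorname{reg}(P)=c(P)-c(u,v)\ge0$.

An instance of *$k$-GTSPP* consists of $G$, a set $I$ of $n\ge1$ tasks, and pairs $(s_j,t_j)$ for $j=1,\dots,k$. A *solution* consists of routes $P_j$ from $s_j$ to $t_j$ that together contain every task exactly once.

The problem of [20] is the case $k=1$. In a feasible instance, $E'$ is a union of vertex-disjoint paths. If one of them starts at $s$, we remove it and move $s$ to its other end, and we do the same for $t$. This subtracts the same nonnegative constant from all regrets, so a ratio for the new instance also holds for the old one. Each remaining path becomes a task, and each remaining vertex of $V'\setminus\{s,t\}$ becomes a task of length zero. Shortcutting between consecutive tasks turns a route into a simple path.

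A *circuit* for $S\subseteq I$ is a closed route that contains each task of $S$ once and no other task.

**Lemma 2.** *If metric TSP has a polynomial-time $\alpha$-approximation algorithm, then for every fixed $\beta>\alpha$ a circuit for $S$ of at most $\beta$ times the minimum cost can be found in polynomial time.*

*Proof.* The rural postman problem asks for a cheapest closed walk through required edges of a connected graph with nonnegative costs. Under our hypothesis it has a polynomial-time $\beta$-approximation algorithm [16, Theorem 1.2]. For each $i\in S$, add to $G$ a new three-edge path from $a_i$ to $b_i$ with costs $0,w_i,0$, and require its middle edge. Distances in $V$ do not change, and every circuit gives a postman walk of the same cost. Conversely, keep one traversal of each required edge in a postman walk and shortcut between them. This gives a circuit of no greater cost. □

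For distinct tasks $i,i'$, define
$$d(i,i')=\frac{w_i}{2}+\min\{c(u,v):u\in\{a_i,b_i\},\ v\in\{a_{i'},b_{i'}\}\}+\frac{w_{i'}}{2},$$
and put $d(i,i)=0$. This is the distance between the midpoints of the tasks. It satisfies the triangle inequality because $w_i\ge c(a_i,b_i)$. For any end $u$ of $i$ and any end $v$ of $i'\ne i$,
$$w_i+w_{i'}\le2d(i,i'),\qquad c(u,v)\le d(i,i')+\frac{w_i+w_{i'}}2\le2d(i,i'). \tag{2}$$

**Definition 3.** An *atom* is a set of the form
$$\{i\in I:d(z,i)\le\theta\}\quad\text{or}\quad\{i\in I:d(z,i)\pm d(z',i)\le\theta\},$$
where $z,z'\in I$ and $\theta\in\mathbb R$. The family $\mathcal S_h$ consists of the subsets of $I$ formed from at most $h$ atoms by unions, intersections and complements.

There are $O(n^3)$ atoms, so $\mathcal S_h$ can be listed in polynomial time for fixed $h$. As $I$ is finite, the analogous sets defined by "$\ge\theta$" are complements of atoms.

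The remaining notions are used only in the analysis. Fix a *reference solution* $(P_1^*,\dots,P_k^*)$. We may assume that it is shortcut, so that consecutive tasks are joined by a single edge.

Two consecutive tasks $i,i'$ of a reference route form a *link*. Its length $\lambda$ is $(w_i+w_{i'})/2$ plus the cost of the joining edge, so $\lambda\ge d(i,i')$. The *inner links* of $S\subseteq I$ are those with both tasks in $S$, and $\lambda(S)$ is their total length.

A *segment* is a nonempty set of consecutive tasks of one reference route. The *runs* of $S$ are the maximal segments contained in $S$. A segment $Q$ defines a subroute from the entry $u_Q$ of its first task to the exit $v_Q$ of its last task. We write $c(Q)$ and $\operatorname{reg}(Q)$ for the cost and regret of this subroute. Let $\operatorname{reg}_j(S)$ be the sum of the regrets of the runs of $S$ on $P_j^*$, and let $\operatorname{reg}(S)=\sum_j\operatorname{reg}_j(S)$.

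**Lemma 4.** *(a) If a segment $Q$ has first task $z$ and last task $z'$, then $\lambda(Q)-d(z,z')\le\operatorname{reg}(Q)$.*

*(b) For every partition $\mathcal P$ of $S$, we have $\sum_{X\in\mathcal P}\operatorname{reg}_j(X)\le\operatorname{reg}_j(S)$. Moreover, $\operatorname{reg}_j(I)\le\operatorname{reg}(P_j^*)$.*

*Proof.* Part (a) is trivial if $z=z'$. Otherwise $c(Q)=\lambda(Q)+(w_z+w_{z'})/2$, and we apply (2).

For (b), take a route and replace some disjoint subroutes by direct edges. Its cost falls by the sum of their regrets, and remains at least the distance between its ends. Apply this to each run of $S$ and to $P_j^*$. □

**Definition 5.** A set is *$h$-simple* if it belongs to $\mathcal S_h$ and has at most $h$ runs. An *$h$-partition* of $S$ is obtained from $\{S\}$ by repeatedly splitting a part into two nonempty parts, in such a way that every set that occurs is $h$-simple. A link is *cut* if its tasks lie in different parts.

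**Lemma 6.** *The intersection and the difference of an $h$-simple set and an $h'$-simple set are $(h+h')$-simple. The common refinement of an $h$-partition and an $h'$-partition of $S$ is an $(h+h')$-partition.*

*Proof.* Under intersection and difference, the numbers of atoms and of runs are subadditive. For the second claim, carry out the splits of the first partition. Then carry out those of the second inside each part, omitting splits with an empty side. □

## 3. Algorithm and analysis

The algorithm solves subproblems on sets of bounded description. It handles a set either by joining the solutions for two subsets, or by cutting an approximate circuit into pieces. Only the second operation uses TSP. We will show that it is needed only on sets whose diameters add up to a small fraction of the regret.

We may assume $\alpha\le3/2$ by [7, 19], and $\varepsilon\le1$. Put
$$\beta=\alpha+\frac\varepsilon4,\qquad\gamma=\alpha+\frac\varepsilon2,\qquad\xi=\frac{\varepsilon}{8n}.$$
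Then $\beta\le\gamma\le2$ and $\gamma(1+\xi)^n\le\gamma(1+\varepsilon/4)\le\alpha+\varepsilon$.

### 3.1. Approximation algorithm for $k$-GTSPP

The algorithm has an integer parameter $H\ge k$, which will depend only on $k$ and $\varepsilon$.

A *state* $(S,\Pi)$ consists of a nonempty set $S\in\mathcal S_H$ and a nonempty list $\Pi$ of at most $H$ triples $(j,u,v)$. Here $j$ is a salesman, called the *label* of the triple, and $u,v\in V$. A *realization* of the state gives a route from $u$ to $v$ for each triple. Together these routes contain each task of $S$ once and no other task.

The *reduced cost* of a route $P$ from $u$ to $v$ with label $j$ is
$$c(P)+c(s_j,u)-c(s_j,v).$$
It is a nonnegative integer and is additive under concatenation. For a route from $s_j$ to $t_j$, it equals the regret. The *value* of a realization is the vector whose $j$th coordinate is the total reduced cost of its routes with label $j$. Two values lie in the same *box* if, in each coordinate, both entries are zero or both have the same $\lfloor\log_{1+\xi}(\cdot)\rfloor$.

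**Algorithm 1**

**Input:** An instance of $k$-GTSPP.

**Output:** A list of solutions.

1. List all states. Process each state $(S,\Pi)$ by Steps 2–4, in order of increasing $|S|$.
2. Compute a shortcut $\beta$-approximate circuit for $S$. Read it in either direction and cut it into at most $k$ blocks of consecutive tasks. Give the blocks to distinct triples of $\Pi$. A triple $(j,u,v)$ with a block takes the route from $u$ through the block to $v$. Every other triple takes the edge $uv$. Generate all realizations of this form.
3. Consider all pairs of states $(S_1,\Pi_1),(S_2,\Pi_2)$ such that $S_1,S_2$ partition $S$, and one stored realization of each. Give each of their routes to a triple of $\Pi$ with the same label. For each triple $(j,u,v)$, order its routes and join them by direct edges into a route from $u$ to $v$. Generate all realizations of this form.
4. Store one generated realization from each box that occurs.
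5. Consider every stored realization of a state $(I,\Pi)$ in which no label is repeated. Extend the route for $(j,u,v)$ by the edges $s_ju$ and $vt_j$, and give the edge $s_jt_j$ to each missing label $j$. Output all the resulting solutions.

We call a realization or solution *constructible* if the algorithm would produce it when Step 4 stores everything.

**Lemma 7.** *For fixed $k$, $\varepsilon$ and $H$, Algorithm 1 runs in polynomial time and outputs feasible solutions. For every constructible solution, it outputs one in which each regret is at most $(1+\xi)^n$ times as large.*

*Proof.* Steps 2 and 3 use each task of $S$ exactly once, which gives feasibility.

There are polynomially many states. A realization has $O(Hn)$ steps, so its value has polynomial encoding length, and only polynomially many boxes occur. Step 2 has $O(n^k)$ choices. For given realizations, Step 3 has a constant number of choices. Hence the running time is polynomial.

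We claim that each constructible realization of $(S,\Pi)$ has a stored counterpart whose value is at most $(1+\xi)^{|S|}$ times as large in every coordinate. For Step 2, only one factor $1+\xi$ is lost. For Step 3, replace the two realizations by their counterparts and use the same joining edges. These edges have nonnegative reduced costs. By induction, the factor after Step 4 is at most $(1+\xi)^{\max(|S_1|,|S_2|)+1}\le(1+\xi)^{|S|}$. Finally, Step 5 adds the same nonnegative reduced costs to a realization and its counterpart. □

### 3.2. Analysis of approximation ratio

Let $f=d(z,\cdot)$ for a task $z$. A link *crosses* a level $\theta$ if $f\le\theta$ at exactly one of its two tasks. The levels crossed by a link form a set of Lebesgue measure at most its length.

**Lemma 8.** *Let $X$ be $h$-simple, let $f=d(z,\cdot)$, and let $q\ge1$ be an integer. Suppose that the levels crossed by more than $q$ inner links of $X$ have measure at most $\mu$. Then $X$ has a $(2h+2q)$-partition such that, in every segment $Q\subseteq X$, the cut links have total length at least*
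$$\max_Qf-\min_Qf-\mu.$$

*Proof.* Call a level light if at most $q$ inner links cross it. For light $\theta$, the sets $\{i\in X:f(i)\le\theta\}$ form a chain of $(h+q)$-simple sets. Add $\emptyset$ and $X$ to the chain, and split off the differences of consecutive members one at a time, starting from the top. By Lemma 6, this gives a $(2h+2q)$-partition. It cuts every inner link that crosses a light level.

Each level in $[\min_Qf,\max_Qf)$ is crossed by a link of $Q$. Hence the cut links of $Q$ cross all these levels except for a set of measure at most $\mu$. □

Write $\delta f$ for the increment of $f$ along a link. A segment is *$(f,D)$-straight* if, in one of its two directions,
$$\sum_{\text{links}}(\lambda-\delta f)\le D.$$
All terms are nonnegative, so subsegments inherit this property.

Let $g$ be another distance function. On every link, both $\delta f$ and $\delta(f\pm g)$ are at least $-(\lambda-\delta f)$. Therefore, in that direction,
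$$\text{each of } f,\ f+g,\ f-g \text{ has total decrease at most } D. \tag{3}$$
Here the total decrease is the sum of the negative parts of the increments.

By Lemma 4(a), a run $Q$ is $(f,\operatorname{reg}(Q))$-straight when $f$ is the distance from its first task. Other runs need not be straight for this $f$. The next lemma removes their troublesome parts without breaking them into too many pieces.

**Lemma 9.** *Let $S$ be $h$-simple, let $R>0$ satisfy $R\ge\operatorname{reg}(S)$, and put $N=100h^2$. Let $Q$ be a run of $S$, and let $f$ be the distance from its first task. There is an $N$-simple set $X$ with $Q\subseteq X\subseteq S$ that is a union of at most $N$ segments, each of them $(f,5R)$-straight.*

*Proof.* Consider another run $Q'$ of $S$, and let $g$ be the distance from its first task. Draw each task $i$ at the point $(f(i),g(i))$ of the plane.

Join the points of $Q$ in order by straight lines. Extend this curve by horizontal rays, to the left at its start and to the right at its end. On any portion of the line for a link, the absolute vertical change minus the horizontal change is at most the value $\lambda-\delta f$ of that link. On the rays this quantity is nonpositive. So for any two points of the curve, the absolute vertical difference exceeds the absolute horizontal difference by at most $R$.

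Draw $Q'$ in the same way with vertical rays, downward at its start and upward at its end. It has the same property with the two coordinates exchanged. One curve crosses a large square from left to right and the other from bottom to top. Hence they have a common point $(x_0,y_0)$. With $x=f-x_0$ and $y=g-y_0$, we obtain
$$|y|-|x|\le R\ \text{ on }Q,\qquad |y|-|x|\ge-R\ \text{ on }Q'. \tag{4}$$

For $\theta\in[R,2R]$, let $X(\theta)$ consist of the tasks of $S$ that satisfy
$$|y|-|x|\le\theta \tag{5}$$
for every run $Q'\ne Q$, each with its own functions $x,y$. By (4), $Q\subseteq X(\theta)$. Condition (5) is equivalent to
$$(x+y\le\theta\ \text{ and }\ x-y\le\theta)\quad\text{or}\quad(x+y\ge-\theta\ \text{ and }\ x-y\ge-\theta).$$
Thus membership in $X(\theta)$ is determined within $S$ by at most $4h$ comparisons, each defining an atom or its complement. In particular, $X(\theta)\in\mathcal S_{5h}$.

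We next locate $X(\theta)\cap Q'$. By (4) and (5), its tasks satisfy
$$\min\{|x+y|,|x-y|\}=\bigl||y|-|x|\bigr|\le2R.$$
For each sign, let $A^\pm$ be the smallest segment of $Q'$ containing all tasks of $Q'$ with $|x\pm y|\le2R$, if there are any. These two segments cover $X(\theta)\cap Q'$ and do not depend on $\theta$.

From the first to the last task of $A^\pm$, the function $g$ increases by at least $\lambda(A^\pm)-R$, while $f\pm g$ changes by at most $4R$. So $f$ changes by at least $\lambda(A^\pm)-5R$ in absolute value. Hence $A^\pm$ is $(f,5R)$-straight. Over all runs $Q'$, there are at most $2h$ such segments.

Now choose $\theta$ uniformly from $[R,2R]$. Fix one of these segments and one of the comparisons, which may come from a different run. By (3), the function in this comparison has total decrease at most $5R$ along the segment. It therefore passes its threshold downward at most $5$ times in expectation. Upward and downward passages alternate, so the truth value of the comparison changes at most $11$ times in expectation.

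For some $\theta$, the total number of changes is thus at most $11\cdot4h\cdot2h=88h^2$. Then $X=X(\theta)$ is the union of $Q$ and at most $88h^2+2h$ subsegments of the segments $A^\pm$. This is at most $N$ segments in all. □

We now define the quantity that controls the error in Step 2. For a nonempty set $\Gamma$, let $\tau(\Gamma)$ be the least total $d$-length of a collection of pairs of its tasks that connects its runs. The *spread* of $\Gamma$ is
$$\sigma(\Gamma)=\tau(\Gamma)+\sum_{Q\text{ a run of }\Gamma}\operatorname{diam}Q,$$
where diameters are taken with respect to $d$.

**Lemma 10.** *For every $h$ and $\eta>0$ there is a computable $h'=h'(h,\eta)\ge h$ such that every nonempty $h$-simple set $S$ has an $h'$-partition $\mathcal G$ with*
$$\sum_{\Gamma\in\mathcal G}\sigma(\Gamma)\le\eta\operatorname{reg}(S).$$

*Proof.* It suffices to obtain the bound $\eta R$ for every $R>\operatorname{reg}(S)$, with $h'$ independent of $R$, since $S$ has only finitely many partitions. For a partition $\mathcal P$, let $U(\mathcal P)=\sum_{X\in\mathcal P}\lambda(X)$ be the length of the uncut links. We proceed in three stages.

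*Stage 1: reducing the uncut length to $O(R)$.* For a run $Q$ of $S$, take $f$, $X$ and $N$ from Lemma 9.

A level crossed twice by an $(f,5R)$-straight segment is crossed downward at least once. By (3), such levels have measure at most $5R$ for each of the segments forming $X$. An inner link of $X$ that lies in none of these segments starts at the last task of one of them, so there are at most $N$ such links. Consequently, the levels crossed by more than $2N$ inner links of $X$ have measure at most $5NR$.

Split $S$ into $X$ and $S\setminus X$, unless $X=S$, and apply Lemma 8 to $X$ with $q=2N$. This gives a $6N$-partition of $S$. By Lemma 4(a), the uncut links of $Q$ have total length at most $(5N+1)R$.

Let $\mathcal P_0$ be the common refinement of these partitions over all runs $Q$. It is an $h_0$-partition with $h_0=6Nh$, and
$$U_0:=U(\mathcal P_0)\le h(5N+1)R\le501h^3R.$$

*Stage 2: making the diameters of the runs small.* Put $L=\lceil1503h^3/\eta\rceil$. Given an $h_r$-partition $\mathcal P_r$, refine each part $X$ as follows.

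Let $X$ have $m\le h_r$ runs. For each run $Q$, choose $z\in Q$ at distance $\operatorname{diam}Q$ from some task of $Q$. Apply Lemma 8 to $X$ with $f=d(z,\cdot)$ and $q=mL$. We may take $\mu=\lambda(X)/(mL)$. The common refinement of these $m$ partitions cuts inner links of $X$ of total length at least
$$\sum_{Q\text{ a run of }X}\operatorname{diam}Q-\frac{\lambda(X)}L.$$

The result is an $h_{r+1}$-partition $\mathcal P_{r+1}$ of $S$, where $h_{r+1}=2h_r^2(1+L)$. The values $U(\mathcal P_r)$ are nonnegative and nonincreasing. So for some $r<L$ we have $U(\mathcal P_r)-U(\mathcal P_{r+1})\le U_0/L$. For this $r$,
$$\sum_{X\in\mathcal P_r}\ \sum_{Q\text{ a run of }X}\operatorname{diam}Q\le\frac{2U_0}L. \tag{6}$$

*Stage 3: separating distant runs.* Let $X\in\mathcal P_r$ have $m$ runs, and put $\rho=\lambda(X)/(mL)$. Call two runs adjacent if they contain tasks at distance at most $\rho$. A *group* is the union of the runs in a connected component. The values $\tau(\Gamma)$ of the groups of $X$ add up to at most $m\rho=\lambda(X)/L$.

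To describe the groups by atoms, mark the first task of each run. Walk along the run, and mark a task whenever the link length since the last mark exceeds $\rho$. At most $m+mL$ tasks are marked, also when $\rho=0$.

A group consists exactly of the tasks of $X$ within distance $\rho$ of one of its marked tasks. Indeed, every task is this close to a mark on its own run, and different groups are farther apart than $\rho$. Hence every union of groups of $X$ is $h_r(2+L)$-simple, and we can split off the groups one at a time.

The groups form an $h_L$-partition of $S$, since $h_r(2+L)\le h_{r+1}\le h_L$. By (6), their total spread is at most $3U_0/L\le\eta R$. We take $h'=h_L$. □

For a nonempty $H$-simple set $S$, let $\Pi(S)$ contain the triple $(j,u_Q,v_Q)$ for each run $Q$ of $S$, where $Q$ lies on $P_j^*$. By a realization of $S$ we mean a realization of $(S,\Pi(S))$. Its *overrun* $o_j$ is the total cost of its routes with label $j$, minus the total cost of the runs of $S$ on $P_j^*$. We use three facts.

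- **(F1)** A single task has a constructible realization with zero overruns, because Step 2 tries both directions.
- **(F2)** Suppose that each part of an $H$-partition of $S$ has a constructible realization. Then $S$ has one whose overruns are the sums of theirs. To see this, undo the splits by Step 3, joining the routes in the reference order by the reference edges.
- **(F3)** From a constructible realization of $I$, Step 5 gives a constructible solution with regrets $\operatorname{reg}(P_j^*)+o_j$.

The next lemma allows us to charge the entire error on a set to one chosen salesman.

**Lemma 11.** *Let $\Gamma$ be $H$-simple and contain a task of $P_{j_0}^*$. Then $\Gamma$ has a constructible realization with*
$$o_j\le(\beta-1)\operatorname{reg}_j(\Gamma)\quad(j\ne j_0),\qquad o_{j_0}\le(\beta-1)\operatorname{reg}_{j_0}(\Gamma)+16k\,\sigma(\Gamma).$$

*Proof.* By (F1) we may assume $|\Gamma|\ge2$. Write $\sigma=\sigma(\Gamma)$ and $R_j=\operatorname{reg}_j(\Gamma)$. Let $D_j$ be the sum of $c(u_Q,v_Q)$ over the runs of $\Gamma$ on $P_j^*$, and let $D=\sum_jD_j$. The runs on $P_j^*$ have total cost $D_j+R_j$.

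Any two tasks of $\Gamma$ are at distance at most $\sigma$. By (2), each task has length at most $2\sigma$, and any two ends of tasks are at distance at most $2\sigma$.

We also have $D\le2\sigma$. A run $Q$ with at least two tasks contributes at most $2\operatorname{diam}Q$, by (2). A task that forms a run by itself occurs in one of the pairs defining $\tau(\Gamma)$. By (2) again, all such tasks together contribute at most $2\tau(\Gamma)$.

Close each run by the edge $v_Qu_Q$. For each pair defining $\tau(\Gamma)$, add two copies of a cheapest edge between the ends of its two tasks. The resulting multigraph is connected and has even degrees. It gives a circuit of cost at most
$$\sum_jR_j+2D+2\tau(\Gamma)\le\sum_jR_j+6\sigma.$$
Since $\beta\le2$, the circuit computed in Step 2 costs at most $\beta\sum_jR_j+12\sigma$.

Define the *load* of a task on this circuit as its length plus the cost of the following edge. Each load is at most $4\sigma$. Go around the circuit, and consider in turn the salesmen $j\ne j_0$ who have a run in $\Gamma$. Give $j$ the longest next block of total load at most $\beta R_j-4\sigma$, or no task if this bound is negative. Assign the block to one triple with label $j$.

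Reaching and leaving the block costs at most $4\sigma$. Hence the routes with label $j$ cost at most $D_j+\beta R_j$, which also holds when the block is empty. This proves the first bound.

Give the remaining tasks to a triple with label $j_0$. If none remain, the routes of $j_0$ cost $D_{j_0}$. Otherwise each earlier block has load at least $\beta R_j-8\sigma$, so the remaining load is at most $\beta R_{j_0}+12\sigma+8(k-1)\sigma$. The routes of $j_0$ then cost at most $D_{j_0}+\beta R_{j_0}+(8k+8)\sigma$. This proves the second bound. □

From now on, put $\eta=\varepsilon/(64k^2)$. Our first guarantee concerns the total regret.

**Theorem 12.** *If $H\ge h'(k,\eta)$, then Algorithm 1 outputs a solution whose total regret is at most $\alpha+\varepsilon$ times the minimum.*

*Proof.* Take an optimal reference solution. The set $I$ is $k$-simple. Apply Lemma 10 to $I$, and apply Lemma 11 to each part with any salesman who has a task there. By (F2) and Lemma 4(b), $I$ has a constructible realization with
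$$\sum_jo_j\le(\beta-1+16k\eta)\operatorname{reg}(I)\le(\gamma-1)\sum_j\operatorname{reg}(P_j^*).$$
The theorem follows from (F3) and Lemma 7. □

## 4. A tighter analysis of approximation ratio

The proof of Theorem 12 may charge an error to a salesman whose own regret is tiny. To prevent this, we charge only the salesman with the largest regret. The parts that this salesman does not visit are decomposed again, at their own scale. Each repetition removes one salesman, so the complexity of the sets stays bounded.

Define $H(h,0)=h$ and $H(h,\kappa)=H(h'(h,\eta),\kappa-1)$.

**Lemma 13.** *Let $S$ be a nonempty $h$-simple set that meets at most $\kappa$ reference routes. If $H\ge H(h,\kappa)$, then $S$ has a constructible realization with $o_j\le(\gamma-1)\operatorname{reg}_j(S)$ for every $j$.*

*Proof.* We use induction on $\kappa$, the case $\kappa=0$ being vacuous. Among the salesmen with a task in $S$, choose $j_0$ with $\operatorname{reg}_{j_0}(S)$ largest. Lemma 10 gives an $h'$-partition $\mathcal G$ with
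$$\sum_{\Gamma\in\mathcal G}\sigma(\Gamma)\le\eta k\operatorname{reg}_{j_0}(S).$$
To each part that meets $P_{j_0}^*$, apply Lemma 11 with this $j_0$. Every other part is $h'$-simple and meets at most $\kappa-1$ reference routes, so the induction hypothesis applies to it. Combine the realizations by (F2).

For $j\ne j_0$, each part $\Gamma$ contributes at most $(\gamma-1)\operatorname{reg}_j(\Gamma)$, and Lemma 4(b) gives the claim. For $j_0$, only the parts handled by Lemma 11 contribute. Hence
$$o_{j_0}\le(\beta-1+16k^2\eta)\operatorname{reg}_{j_0}(S)=(\gamma-1)\operatorname{reg}_{j_0}(S).\qquad\square$$

**Theorem 14.** *Suppose that metric TSP has a polynomial-time $\alpha$-approximation algorithm, and fix $k\ge1$ and $\varepsilon>0$. For any instance of $k$-GTSPP, one can compute in polynomial time a list of solutions with the following property. For every solution $(P_1^*,\dots,P_k^*)$, the list contains a solution $(P_1,\dots,P_k)$ with*
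$$c(P_j)-c(s_j,t_j)\le(\alpha+\varepsilon)\bigl(c(P_j^*)-c(s_j,t_j)\bigr)\qquad(j=1,\dots,k).$$

*Proof.* Run Algorithm 1 with $H=H(k,k)$. Its output does not depend on the reference solution. Apply Lemma 13 to $I$. By (F3) and Lemma 4(b), some constructible solution has regrets at most $\gamma\operatorname{reg}(P_j^*)$. Lemma 7 completes the proof, since $\gamma(1+\xi)^n\le\alpha+\varepsilon$. □

By [14], we can take $\alpha+\varepsilon<3/2$. The following consequences all run in polynomial time.

**Corollary 15.** *Fix $k$, $K$ and $\varepsilon>0$, and let $\alpha$ be as in Theorem 14.*

*(a) The largest regret in $k$-GTSPP can be approximated within $\alpha+\varepsilon$. The same holds for $k$ salesmen with a common depot and free destinations.*

*(b) Choose any $K$ tasks of a GTSPP instance, and let $\ell$ be the cost of an optimal route after shortcutting all other tasks. A solution of cost at most $\ell+(\alpha+\varepsilon)(\mathrm{OPT}-\ell)$ can be found.*

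*(c) In a connected undirected graph with positive integer edge lengths, one can decide whether $k$ shortest paths with prescribed endpoints can cover given sets of vertices and edges.*

*(d) If $c$ is the distance in an edge-weighted planar graph and all tasks are vertices of length zero, then Theorem 14 holds with the factor $1+\varepsilon$.*

*Proof.* For (a), choose the best member of the list. If the destinations are free, enumerate them first.

For (b), enumerate the order and directions of the $K$ tasks. Apply Theorem 14 to the other tasks, with one salesman for each of the $K+1$ connections, and concatenate the routes. For the correct choice, the reference regrets add up to $\mathrm{OPT}-\ell$.

For (c), make each given vertex and edge a task in the shortest-path metric. A cover exists exactly when some solution has all regrets zero. In that case the list contains such a solution.

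For (d), Step 2 only needs tours through subsets of the vertices of the planar graph. Klein [15] gave a polynomial-time approximation scheme for this problem, which we use in place of Lemma 2. □

Finally, we show that the restriction to fixed $k$ is necessary.

**Theorem 16.** *Deciding whether an instance of $k$-GTSPP has a solution with all regrets zero is NP-hard when $k$ is part of the input, and W[1]-hard with parameter $k$. This holds even if all tasks are vertices of length zero.*

*Proof.* We reduce from Multicolored Clique [9]. The input is a graph whose vertices have $\kappa\ge2$ colors, and we ask for a clique with one vertex of each color. We may assume that every two colors are joined by an edge. Assign the $M=\binom\kappa2$ pairs of colors to positions $1,\dots,M$.

For a pair $\{x,y\}$, let $e_1,\dots,e_r$ be the edges between these colors. Its gadget has two *lanes*, $x_0,\dots,x_{r+1}$ and $y_0,\dots,y_{r+1}$, of colors $x$ and $y$. Join points with indices $p,q$ by an edge of length $2|p-q|$ if they are in the same lane, and $\max\{2|p-q|,3\}$ otherwise. For $1\le p\le r$, the points $x_p,y_p$ are tasks and represent the two ends of $e_p$. One salesman travels from $x_0$ to $y_{r+1}$, and another from $y_0$ to $x_{r+1}$.

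For each color $x$, add a salesman with new endpoints $s_x,t_x$ at positions $0$ and $M+1$. Order the lanes of color $x$ by position, and add the following *long edges*:

- from $s_x$ to every task in the first lane, and from every task in the last lane to $t_x$;
- between tasks in consecutive lanes that represent the same vertex;
- from $s_x$ to $t_x$.

A long edge has length $B$ times the difference of the positions of its ends, where $B$ exceeds all gadget edge lengths. Let $c$ be the shortest-path metric. There are $k=\kappa+2M=\kappa^2$ salesmen.

Suppose that all regrets are zero. A shortest $s_x$-$t_x$ path uses only long edges of color $x$, in increasing order of position. So it contains at most one task in each lane of color $x$, and all its tasks represent the same vertex.

The shortest paths of a gadget salesman stay in the gadget and have increasing indices. Such a path must change lanes, and each change skips an index. It therefore contains at most $r-1$ tasks. The two gadget salesmen must serve at least $2r-2$ tasks, so each changes lanes once and skips exactly one index.

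If the skipped indices differ, two tasks of one lane are missed, which is impossible. Thus both skip the same index $p$, and the color salesmen serve $x_p$ and $y_p$. Their two vertices are joined by $e_p$. Hence the vertices of the color salesmen form a clique.

Conversely, given a clique, let each color salesman follow its clique vertex through the indices of the clique edges. Let the gadget salesmen change lanes at those indices. All tasks are served with zero regret. □

An algorithm with any finite ratio for the total or the largest regret decides this question. No such algorithm can run in time $F(k)$ times a fixed polynomial unless FPT = W[1].

## 5. Conclusion

For every fixed number of salesmen, the regrets of generalized traveling salesman paths can be approximated simultaneously within the ratio of metric TSP plus $\varepsilon$. For one salesman, this removes the gap left in [20] up to $\varepsilon$, and it does so without any loss on the distance between the endpoints. The algorithm is far from practical, because the parameter $H$ is very large. It remains open whether the exponent of the running time can be made polynomial in $k$ and $1/\varepsilon$.

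## References

[1] Adamaszek A and Wiese A. Approximation schemes for maximum weight independent set of rectangles. In: Proceedings of FOCS, 2013.

[2] Alimi M and Ruderer M. Improved approximation algorithms for Multi-Path TSP and Ordered TSP. arXiv:2611.29809, 2026.

[3] An H-C, Kleinberg R and Shmoys D-B. Improving Christofides' algorithm for the s-t path TSP. In: Proceedings of STOC, pp. 875-886, 2012.

[4] Bentert M, Nichterlein A, Renken M and Zschoche P. Using a geometric lens to find k disjoint shortest paths. In: Proceedings of ICALP, 2021.

[5] Blum A, Chawla S, Karger D-R, Lane T, Meyerson A and Minkoff M. Approximation algorithms for orienteering and discounted-reward TSP. SIAM Journal on Computing, 37(2): 653-670, 2007.

[6] Böhm M, Friggstad Z, Mömke T and Spoerhase J. Approximating traveling salesman problems using a bridge lemma. In: Proceedings of SODA, 2025.

[7] Christofides N. Worst-case analysis of a new heuristic for the traveling salesman problem. Technical report, Carnegie-Mellon University, 1976.

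[8] Dumas M, Foucaud F, Perez A and Todinca I. On graphs coverable by k shortest paths. SIAM Journal on Discrete Mathematics, 38(2), 2024.

[9] Fellows M-R, Hermelin D, Rosamond F and Vialette S. On the parameterized complexity of multiple-interval graph problems. Theoretical Computer Science, 410(1): 53-61, 2009.

[10] Frederickson G-N, Hecht M-S and Kim C-E. Approximation algorithms for some routing problems. SIAM Journal on Computing, 7: 178-193, 1978.

[11] Friggstad Z and Swamy C. Approximation algorithms for regret-bounded vehicle routing and applications to distance-constrained vehicle routing. In: Proceedings of STOC, 2014.

[12] Friggstad Z and Swamy C. Compact, provably-good LPs for orienteering and regret-bounded vehicle routing. In: Proceedings of IPCO, 2017.

[13] Hoogeveen J-A. Analysis of Christofides' heuristic: some paths are more difficult than cycles. Operations Research Letters, 10(5): 291-295, 1991.

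[14] Karlin A-R, Klein N and Oveis Gharan S. A deterministic better-than-3/2 approximation algorithm for metric TSP. In: Proceedings of IPCO, 2023.

[15] Klein P-N. A subset spanner for planar graphs, with application to subset TSP. In: Proceedings of STOC, 2006.

[16] Li H, Li J, Li W, Xie R and Yang X. Approximating the rural postman problem below 3/2. arXiv:2608.27607, 2026.

[17] Lochet W. A polynomial time algorithm for the k-disjoint shortest paths problem. In: Proceedings of SODA, 2021.

[18] Papadimitriou C-H and Yannakakis M. On the approximability of trade-offs and optimal access of web sources. In: Proceedings of FOCS, 2000.

[19] Serdyukov A. Some extremal bypasses in graphs. Upravlyaemye Sistemy, 17: 76-79, 1978. (in Russian)

[20] Sun J, Gutin G, Li P, Shi P and Zhang X. An LP-based approximation algorithm for the generalized traveling salesman path problem. Theoretical Computer Science, 2023.

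[21] Traub V, Vygen J and Zenklusen R. Reducing Path TSP to TSP. arXiv:1907.10376, 2019.

[22] Zenklusen R. A 1.5-approximation for path TSP. In: Proceedings of SODA, pp. 1539-1549, 2019.

[23] The integrality gap for Path TSP is 3/2. arXiv:2612.22861, 2026.
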